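# The Round-Robin Law for Single-Layer GANs: How Discriminator Width Sets the Sample Complexity of Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-layer GAN trained by online SGD can learn the subspace of a spiked covariance model, and simulations suggest that a wider discriminator learns it faster. The known scaling limits cannot decide this. They cover $O(n)$ samples in dimension $n$, and from a random start nothing is learned in that time. We determine the course of training over order $n\log n$ samples, for every discriminator width $q$, with constant learning rates and a sufficiently slow generator. The discriminator acts as $q$ servers that take the features in round-robin order. Feature $k$ is learned after $\frac12(T_k+O(1))\,n\log n$ samples, where $T_k=T_{k-q}+1/\nu_k$ and the rate $\nu_k$ is explicit. The final accuracy does not depend on $q$. For $d$ features of equal strength we find the exact threshold, which is proportional to $\lceil d/q\rceil$, and we show that no learning-rate schedule avoids the factor $d/q$.

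## 1 Introduction

Wang, Hu and Lu [2] introduced a solvable GAN whose discriminator has a single feature, and observed that it learns the directions of the data one after another. Bond and Doğan [1] gave the discriminator several features. In simulations and on images they found faster learning, especially from small initializations, and better final alignment.

Both papers prove that the overlaps follow an ODE for $O(n)$ steps. Under random initialization the overlaps are of order $n^{-1/2}$, so this ODE starts at an equilibrium and never moves. The theory therefore leaves open whether the GAN learns from scratch, how many samples a given width needs, and whether tuning can compensate for a narrow discriminator.

We answer these questions for an orthonormal generator with isotropic latent covariance. Each column of the discriminator finds an unlearned feature and holds it while the generator amplifies its own overlap from $n^{-1/2}$ to order one. The column is then released and looks for another feature. Both stages take order $n\log n$ samples.

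Our contributions are the following.

1. We prove convergence from an uninformative start for every width, and locate the learning time of each feature up to a relative error of the order of the generator's learning rate (Theorem 4.2).
2. We identify the limit of training and show that it depends on neither network's width (Theorem 4.2).
3. For a flat spectrum we find the exact thresholds (Theorem 4.3).
4. For a flat spectrum we prove a lower bound that holds for all learning rates, including adaptive ones (Theorem 4.4). The best-tuned GAN of width $q\le d$ needs $\Theta((d/q)\,n\log n)$ samples.

## 2 Related Work

### 2.1 Training dynamics for GANs

The closest works are [1], [2] and the sequel [3]. Besides finite-time limits, [2] and [3] give local stability criteria for the equilibria of the ODE. In [2] it is also observed numerically that training stops at the corner of a region of stable equilibria, short of perfect recovery. Feizi et al. [4] study global stability of the population dynamics of a linear–quadratic GAN. None of these gives a sample complexity from random initialization or its dependence on width.

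### 2.2 Subspace learning

The scaling limit of Oja's method is derived in [5]. The $n\log n$ scale for escaping an uninformative start appears in [6], and [7] finds the sharp threshold for Oja's method with one spike. Sequential recovery by SGD is studied in [8, 9]. These concern the minimization of one loss. In a GAN the same discriminator column is used repeatedly, and the dynamics are not a gradient flow.

We borrow two general ideas. Escape times near saddles and passage along noisy heteroclinic chains go back to Kifer [10] and Bakhtin [11]. Our equilibria are not isolated, so we prove the versions we need. The determinant potential behind Theorem 4.4 is modeled on the query lower bound for PCA of Simchowitz, El Alaoui and Recht [12].

## 3 Background and problem formulation

### 3.1 True data model

Real samples are $y=Uc+\sqrt{\eta_T}\,a$. The matrix $U\in\mathbb R^{n\times d}$ has orthonormal columns, and $c$ has covariance $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$.

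### 3.2 Generator and discriminator

Generated samples are $\tilde y=V\tilde c+\sqrt{\eta_G}\,\tilde a$, where $V\in\mathbb R^{n\times p}$ and $\tilde c$ has covariance $\mu I_p$. An isotropic latent covariance is also used in the MNIST experiments of [1]. The discriminator has weights $W\in\mathbb R^{n\times q}$, and the loss is $\frac12|W^\top y|^2-\frac12|W^\top\tilde y|^2$.

### 3.3 Training procedure

Each step draws fresh samples and simultaneously sets

$$W\leftarrow\Pi\Big[W+\frac\tau n(yy^\top-\tilde y\tilde y^\top)W\Big],\qquad V\leftarrow\Pi\Big[V+\frac{\tilde\tau}nWW^\top\tilde y\,\tilde c^\top\Big],\tag{1}$$

where $\Pi[X]=X(X^\top X)^{-1/2}$. Both weight matrices are thus orthonormal. This is the constraint described in the text of [1]. The ODEs written in [1–3] instead normalize the columns of $V$ separately, and we do not treat that variant.

## 4 Development of the width law

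**Definition 4.1.** The *macroscopic state* is $M=(P,Q,R)=(U^\top V,\,U^\top W,\,V^\top W)$. We write $M(t)$ for its value after $nt$ steps, interpolated linearly. With $L=\frac12\log n$, *scaled time* $s$ means $t=sL$, that is, $\frac s2\,n\log n$ samples.

The singular values $\sigma_k(P)$ are the cosines of the principal angles between the true and generated subspaces. Put

$$\kappa=\tfrac\tau2(\eta_T^2+\eta_G^2),\qquad\beta=1+\tfrac{\tau\eta_T}2,\qquad\tilde\beta=1-\tfrac{\tau\eta_G}2,\qquad\omega=\tilde\tau\mu .$$

We make the following assumptions.

- **(A.1)** The vectors $c,\tilde c,a,\tilde a$ are independent of each other and across steps. The latent vectors are centered, with fixed laws having all moments. The vectors $a,\tilde a$ are standard Gaussian, and $\eta_T,\eta_G>0$.
- **(A.2)** The dimensions $d\le p$ and $q\ge1$ are fixed as $n\to\infty$.
- **(A.3)** $\mathbb E|M(0)|=O(n^{-1/2})$.
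- **(A.4)** $\lambda_1<\mu+\kappa$, and no $\lambda_k$ equals $\kappa$.

Assumption (A.3) covers uniformly random weights, and also $M(0)=0$. The inequality in (A.4) holds whenever $\mu\ge\lambda_1$.

### 4.1 Macroscopic dynamics

The mean drift of (1) is the vector field $\dot M=\phi(M)$ given by

$$\dot P=\omega ZR^\top,\qquad\dot Q=\tau(\Lambda Q-\mu PR+QH),\qquad\dot R=\tau P^\top\Lambda Q+R\mathcal H,\tag{2}$$

where

$$Z=Q-PR,\qquad H=\tilde\beta\mu R^\top R-\beta Q^\top\Lambda Q-\kappa I,\qquad\mathcal H=\tau(H-\mu I)+\omega(I-R^\top R).$$

Let $d_*$ be the number of eigenvalues above $\kappa$. For $k\le d_*$, the *search rate* is $\alpha_k=\tau(\lambda_k-\kappa)$. The *service rate* $\nu_k$ is the positive root of

$$\nu^2+\big(\tau(\lambda_k+\mu)-\omega\big)\nu=\frac{\omega\alpha_k}{\beta},\qquad\text{so that}\qquad\nu_k=\frac{\omega(\lambda_k-\kappa)}{\beta(\lambda_k+\mu)}+O(\omega^2).\tag{3}$$

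Define

$$T_k=T_{k-q}+\frac1{\nu_k},\qquad T_k=0\ \text{ for }k\le0 .$$

Below, convergence is in probability as $n\to\infty$. It is uniform over the stated range of $s$ intersected with any fixed interval $[0,S]$.

**Theorem 4.2 (round-robin law).** *Assume (A.1)–(A.4). There are $\tilde\tau_0,C>0$, depending only on $\Lambda,\mu,\tau,\eta_T,\eta_G$, such that for every fixed $\tilde\tau\in(0,\tilde\tau_0]$ and all widths $p,q$ the following hold.*

1. *For $k\le d_*$, we have $\sigma_k(P)\to0$ for $s\le T_k-C$, and $\sigma_k(P)\to\pi_k$ for $s\ge T_k+C$.*
2. *For $k>d_*$, we have $\sigma_k(P)\to0$ for all $s$.*
3. *For $s\ge T_{d_*}+C$, we have $Q,R\to0$ and $PP^\top\to\mathrm{diag}(\pi_1^2,\dots,\pi_{d_*}^2,0,\dots,0)$.*

*The number $\pi_k\in(0,1)$ depends on $\lambda_k$, but not on the other eigenvalues or on $d,p,q$. As $\tilde\tau\to0$,*

$$\pi_k^2\to(1-\kappa/\lambda_k)(1+\kappa/\mu).$$

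Since $T_k$ is of order $1/\tilde\tau$, the constant $C$ is a relative error $O(\tilde\tau)$.

### 4.2 Flat spectrum

When all eigenvalues are equal we drop the subscripts, and the error term can be found exactly.

**Theorem 4.3 (exact thresholds).** *Assume (A.1)–(A.3) and $\Lambda=\lambda I_d$ with $\kappa<\lambda<\mu+\kappa$. There is $\tilde\tau_0>0$, independent of $d,p,q$, such that for $\tilde\tau\in(0,\tilde\tau_0]$, $k\le d$ and $\delta>0$, with*

$$T_k^*=\Big\lceil\frac kq\Big\rceil\Big(\frac1\alpha+\frac1\nu\Big),$$

*we have $\sigma_k(P)\to0$ for $s\le T_k^*-\delta$, and $\sigma_k(P)\to\pi$ for $s\ge T_k^*+\delta$.*

**Theorem 4.4 (tuning cannot replace width).** *Assume (A.1)–(A.3) and $\Lambda=\lambda I_d$. Let $\tau$ and $\tilde\tau$ be chosen at every step, as any functions of the past, from a fixed compact subset of $(0,\infty)$. For every $\delta>0$, with probability tending to one, $\sigma_k(P)<\delta$ throughout the first*

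$$(1-\delta)\,\frac kq\,\frac{\eta_T^2+\eta_G^2}{\lambda^2}\;n\log n$$

*steps.*

The proofs are in Appendices A and B.

## 5 GANs as a subspace learning algorithm

### 5.1 Speed

Up to a factor $1+O(\tilde\tau)$, learning all $d_*$ detectable features takes

$$\frac{\beta\,n\log n}{2\tilde\tau\mu}\sum_{j=d_*,\ d_*-q,\ d_*-2q,\ \dots}\frac{\lambda_j+\mu}{\lambda_j-\kappa}$$

samples, where the sum is over positive $j$. A single-feature discriminator pays for every feature in turn. A discriminator with $q\ge d_*$ pays only for the weakest one. Further width in either network does not change the leading term.

For a flat spectrum, $\tau$ can always be chosen so that $\kappa<\lambda<\mu+\kappa$. Theorems 4.3 and 4.4 then show that, for $q\le d$, the sample complexity under the best learning rates is $\Theta((d/q)\,n\log n)$, with constants independent of $d,p,q$. The speed advantage reported in [1] is therefore a factor of order $d$ here, and tuning cannot remove it.

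### 5.2 Learned features

The limit of $PP^\top$ is the same for all widths. The better final alignment reported in [1], under a different normalization of the generator, does not occur in our setting.

Oja's method with step $\tau/n$ has limiting squared cosine $(\lambda-\tau\eta_T^2/2)/(\beta\lambda)$ [5], so its error is of first order in $\tau$. For a matched GAN, with $\mu=\lambda$ and $\eta_T=\eta_G=\eta$, Theorem 4.2 gives $1-\pi^2\to\tau^2\eta^4/\lambda^2$ as $\tilde\tau\to0$. This is of second order, although the GAN takes longer to reach it.

## 6 Conclusion

From an uninformative start, the width of the discriminator sets the number of features that are learned in parallel, and leaves the final accuracy unchanged. Several questions remain. For a general spectrum we have not identified the $O(1)$ term in Theorem 4.2, and we have not proved a lower bound uniform in the learning rates. Our convergence results need a small constant generator rate and an isotropic generator covariance, and they cover $O(n\log n)$ steps with fixed $d$.

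## References

[1] A. Bond and Z. Doğan. Exploring the precise dynamics of single-layer GAN models. NeurIPS 2024; arXiv:2411.00498.

[2] C. Wang, H. Hu and Y. M. Lu. A solvable high-dimensional model of GAN. NeurIPS 2019.

[3] A. Bond and Z. Doğan. Solvable high-dimensional GAN dynamics under structured and mismatched second moments. arXiv:2606.27246.

[4] S. Feizi, F. Farnia, T. Ginart and D. Tse. Understanding GANs: the LQG setting. arXiv:1710.10793.

[5] C. Wang, Y. C. Eldar and Y. M. Lu. Subspace estimation from incomplete observations: a high-dimensional analysis. IEEE JSTSP, 2018.

[6] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[7] A. Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914.

[8] G. Ben Arous, C. Gerbelot and V. Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162.

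[9] E. Abbe, E. Boix-Adserà and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.

[10] Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. Israel J. Math., 1981.

[11] Y. Bakhtin. Noisy heteroclinic networks. Probab. Theory Related Fields, 2011.

[12] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[13] M. Hirsch, C. Pugh and M. Shub. *Invariant Manifolds*, §5. Springer, 1977.

[14] E. Coddington and N. Levinson. *Theory of Ordinary Differential Equations*, Ch. 13. McGraw-Hill, 1955.

[15] A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.

## Appendix A. Proof of the main theorem

We show that the path follows a finite chain of equilibria, joined by jumps of negligible scaled duration. We then time the jumps by following the small singular values of $P$.

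Throughout, $\omega$ is small in terms of $\Lambda,\mu,\tau,\eta_T,\eta_G$. Let $\alpha_*$ be the least positive number among $\tau(\lambda_i-\lambda_j)$ and $\tau(\lambda_i-\kappa)$. By (3), we may assume that $\nu_1<\alpha_*$, and that $\lambda_i<\lambda_j$ implies $\nu_i\le(1-c_0)\nu_j$, with $c_0>0$ independent of $\omega$.

We use two standard facts.

**(F1)** [13, 14] Suppose that the spectrum at an equilibrium of a smooth vector field splits into a fast part with real parts $\ge r$ and a slow part with real parts $\le r'$, where $0\le r'<r$. Then:

- The orbits that converge to it in backward time at a rate exceeding $r'$ form, locally, a unique graph over the fast subspace. This is the strong unstable manifold.
- Any other orbit that converges exponentially in backward time does so tangentially to the unstable part of the slow subspace.
- There is a $C^1$ graph over the slow subspace, tangent to it, that is locally invariant under the time-one map.

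**(F2)** [15] If $G$ is an $h\times h$ standard Gaussian matrix, then $\mathbb P(\sigma_{\min}(B+G)\le x)\le2.35\sqrt h\,x$ for every fixed $B$.

### A.1 Equations of motion

Put $\epsilon=n^{-1/2}\log n$ and $\epsilon'=\epsilon\log n$.

**Lemma A.1.** *We have $M(t)=M(0)+\int_0^t\phi(M)+N(t)$. At multiples of $1/n$, the process $N$ is a martingale with increments $O(n^{-1})$, plus a process with increments $O(n^{-2})$, both in every $L^r$. Consequently $|M(0)|+|N|\le\epsilon$ on $[0,SL]$ with probability tending to one. If $M(t_0)$ tends to an equilibrium, then $\sqrt n\,(N(t_0+\cdot)-N(t_0))$ converges to a Brownian motion on bounded intervals.*

*Proof.* Let $z=W^\top y$ and $\tilde z=W^\top\tilde y$. Before normalization, the Gram matrix of the new discriminator is $I+\frac{2\tau}n(\beta zz^\top-\tilde\beta\tilde z\tilde z^\top)$ plus a remainder. The remainder is $\tau^2/n^2$ times

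$$(|y|^2-n\eta_T)zz^\top+(|\tilde y|^2-n\eta_G)\tilde z\tilde z^\top-y^\top\tilde y\,(z\tilde z^\top+\tilde zz^\top).$$

It is $O(n^{-3/2})$ in every $L^r$. Its conditional mean is $O(n^{-2})$, because the parts of $a,\tilde a$ orthogonal to $U,V,W$ are independent of $z,\tilde z$.

Expand $\Pi$ in both updates, and use

$$\mathbb Ezz^\top=Q^\top\Lambda Q+\eta_TI,\qquad\mathbb E\tilde z\tilde z^\top=\mu R^\top R+\eta_GI,\qquad\mathbb E\tilde z\tilde c^\top=\mu R^\top .$$

The conditional mean increment is then $\phi(M)/n+O(n^{-2})$. The expansion fails with superpolynomially small probability, and $M$ is bounded. The conditional covariance of $n$ times an increment is a polynomial in $M$, up to $o(1)$. Doob's inequality and the martingale central limit theorem give the remaining claims. ∎

Let $F=[P,Q]$, $E=[0,I_q]$, and

$$\mathcal G=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix},\qquad\mathcal G_\perp=\mathcal G-F^\top F,\qquad\mathcal C=\begin{pmatrix}-\omega RR^\top&-\tau\mu R\\\omega R^\top&\tau H\end{pmatrix}.$$

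Direct multiplication shows that (2) implies

$$\dot F=F\mathcal C+\tau\Lambda QE,\qquad\dot{\mathcal G}_\perp=\mathcal C^\top\mathcal G_\perp+\mathcal G_\perp\mathcal C+E^\top\Sigma E,\tag{4}$$

where $\Sigma=2\tau\kappa I+\tau^2(\eta_TQ^\top\Lambda Q+\eta_G\mu R^\top R)$. Thus the ODE preserves the convex set $\{\mathcal G_\perp\succeq0\}$ of possible overlaps. On this set $P,Q,R,Z$ have operator norm at most one.

### A.2 Rest points and jumps

Let $\chi_k^2=(\lambda_k-\kappa)/(\beta\lambda_k)$. First take $d=p=q=1$, drop subscripts, and write $(x,y,z)$ for $(P,Q,R)$. The equilibrium $(0,\chi,0)$ has one unstable eigenvalue, namely $\nu$. Its unstable branch with $x>0$ is the *scalar orbit*.

**Lemma A.2.** *For small $\omega$, the scalar orbit has $x$ increasing and converges to a point $(\pi,0,0)$ with $\pi<1$. The matrix*

$$J=\begin{pmatrix}\alpha&-\tau\mu\pi\\\tau\lambda\pi&\omega-\tau(\mu+\kappa)\end{pmatrix}$$

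*has negative eigenvalues. As $\omega\to0$, $\pi^2\to x_c^2:=(1-\kappa/\lambda)(1+\kappa/\mu)$.*

*Proof.* With $\theta=z/y$, the equations read

$$\dot x=\omega y^2\theta(1-x\theta),\qquad\dot y/y=\tau\big[\lambda-\kappa-\mu x\theta-(\beta\lambda-\tilde\beta\mu\theta^2)y^2\big],$$

$$\dot\theta=\tau\big[x(\lambda+\mu\theta^2)-(\lambda+\mu)\theta\big]+\omega(1-z^2)\theta .$$

By (A.4), $x_c<1$. Fix $x_c<x_1<\bar x<1$, and let $\bar\theta=\min(1,\lambda/\mu)$. While $0<x\le\bar x$ and $\omega$ is small, $\dot\theta$ is positive at $0$ and negative at $\bar\theta$. Hence $0<\theta<\bar\theta$, the variable $x$ increases, and $\beta\lambda-\tilde\beta\mu\theta^2\ge0$.

Let $\theta_0(x)$ be the smaller zero of the bracket in $\dot\theta$. It increases with $x$, and $\mu x_c\theta_0(x_c)=\lambda-\kappa$. Suppose $x$ passes $x_1$. By comparison, after a time bounded independently of $\omega$, we have $\mu x\theta\ge\lambda-\kappa+c$ with $c>0$ independent of $\omega$. From then on $y$ decays exponentially, so $x$ gains only $O(\omega)$ beyond $x_1$.

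In all cases, then, $x\uparrow\pi<\bar x$. Since $\theta$ is eventually bounded below, $\int^\infty y^2<\infty$, and $y,z\to0$.

Let $\theta_*$ be the smaller root of $\tau\pi(\lambda+\mu\theta^2)=(\tau(\lambda+\mu)-\omega)\theta$. Comparison gives $\theta\le\theta_*$ at all times. Therefore

$$\dot y/y\ge\tau(\lambda-\kappa-\mu\pi\theta_*)-Cy^2 .$$

The constant term must be negative, since otherwise $y$ would stay bounded below. That term is the larger eigenvalue of $J$, with eigenvector $(1,\theta_*)$. Finally, $\det J>0$ gives $\liminf_{\omega\to0}\pi\ge x_c$, and $\bar x>x_c$ was arbitrary. ∎

In particular, for small $\omega$, the numbers $\pi_k$ are ordered like the $\lambda_k$.

A *rest point* is a state of the form

$$P=\sum_{j\le m}\pi_je_jf_j^\top,\qquad Q=\sum_b\chi_be_bw_b^\top,\qquad R=0 .$$

Here $(e_i)$, $(f_l)$ and $(w)$ are orthonormal bases, $\Lambda e_i=\lambda_ie_i$, $m\le d_*$, and $b$ ranges over a subset of $\{m+1,\dots,d_*\}$. Rest points are equilibria and form a compact set. We use the following terms.

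- Features $j\le m$ are *learned*, the features $b$ are *held*, and the others are *pending*.
- Generator directions $f_l$ with $l>m$ are *fresh*. Columns $w$ that hold no feature are *idle*. Put $\kappa_{w_b}=\lambda_b$, and $\kappa_w=\kappa$ for idle $w$.
- A learned or held feature is *settled* if no pending feature has a larger eigenvalue. If $r$ features are settled, they carry the $r$ largest eigenvalues, and $r\le m+q$.
- The rest point is *sorted* if $\lambda_i\le\kappa_w$ for all pending $i$ and all $w$. In that case every held feature is settled, and $r=\min(m+q,d_*)$.

**Lemma A.3.** *Each rest point lies on a smooth manifold $\mathcal M\subset\{R=0\}$ of equilibria, and the linearization is hyperbolic transversally to $\mathcal M$. The unstable eigenvalues are the positive numbers among $\tau(\lambda_i-\kappa_w)$, for $i$ pending, and the rates $\nu_b$ of held features.*

*Proof.* At a rest point $H=-\mathrm{diag}(\kappa_w)$. The linearization splits into the following blocks, where $i$ is pending, $j$ learned, $b\ne b'$ held, and $l$ fresh.

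| Coordinates | Eigenvalues |
|---|---|
| $Q_{iw}$ | $\tau(\lambda_i-\kappa_w)$ |
| $(P_{bl},R_{lw_b})$ | $\nu_b$ and a negative number |
| $R_{lw}$, $w$ idle | $\omega-\tau(\mu+\kappa)<0$ |
| $(Q_{jw},R_{jw})$, $w$ idle | those of $J$ for $\lambda_j$ |
| $Q_{bw_b}$ | $-2\alpha_b$ |
| $(Q_{bw_{b'}},Q_{b'w_b})$ | $0$ and $-\alpha_b-\alpha_{b'}$ |
| $Q_{bw}$, $w$ idle; rows of $P$ that are not held | $0$ |
| $(Q_{jw_b},R_{jw_b},P_{bj})$ | roots of the cubic below |

The cubic is $z^3+(g-\Delta)z^2+(e-g\Delta-c)z+c\Delta$, with

$$\Delta=\tau(\lambda_j-\lambda_b)\ge0,\quad g=\tau(\mu+\lambda_b)-\omega,\quad e=\tau^2\lambda_j\mu\pi_j^2,\quad c=\omega\alpha_b/\beta .$$

As $\omega\to0$, we have $c\to0$ and

$$g-\Delta\to\tau(\mu+2\lambda_b-\lambda_j)>0,\qquad e-g\Delta\to\tau^2(\lambda_b-\kappa)(\mu+\kappa+\lambda_b-\lambda_j)>0 .$$

By the Routh–Hurwitz criterion the roots have negative real parts, apart from a simple zero when $\lambda_j=\lambda_b$.

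Let $\mathcal M$ consist of the states with $R=0$ and $P^\top Q=0$, whose $Q$ comes from the given one by rotating $\mathbb R^q$ and the eigenspaces of $\Lambda$. These states are equilibria. With $h$ held features,

$$\dim\mathcal M=(d-h)p+h(q-h)+\binom h2+\#\{(i,b):i\text{ not held},\ \lambda_i=\lambda_b\}.$$

This equals the number of zero eigenvalues in the table. ∎

When $m<d_*$, call a nonconstant orbit leaving the rest point a *good jump* if it lies in the strong unstable manifold for the eigenvalues $\ge\nu_{m+1}$. When $m=d_*$ there are no unstable directions.

**Lemma A.4.** *In suitable bases, a good jump is a direct sum of three parts:*

- *a constant part;*
- *scalar orbits for some held features with eigenvalue $\lambda_{m+1}$;*
- *an orbit with $P=R=0$ on the features that are not settled.*

*It ends at a rest point whose settled subspace contains the previous one. A chain of good jumps has at most $d+2^d$ members.*

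*Proof.* A vector in the fast subspace has two parts. The first consists of coordinates $Q_{iw}$ with $\lambda_i>\kappa_w$. These involve only features that are not settled, and columns that hold no settled feature.

The second part is a matrix indexed by the held features with eigenvalue $\lambda_{m+1}$ and by the fresh directions. Diagonalize it by a singular value decomposition, rotating the columns $w_b$ along with the features. The vector now lies in an affine space of direct sums that is invariant under (2). By uniqueness in (F1), the point of the strong unstable manifold above it lies in the same space. Each scalar summand is constant or, up to the sign of $f_l$, a scalar orbit.

In the summand with $P=R=0$, put $\hat Q=\Lambda^{1/2}Q$. Then

$$\dot{\hat Q}=\tau(\Lambda-\kappa I-\beta\hat Q\hat Q^\top)\hat Q .$$

This is a gradient flow of the coercive polynomial $\|\Lambda-\kappa I-\beta\hat Q\hat Q^\top\|_F^2$, so it converges by Łojasiewicz's theorem. Its critical points have the form required of a rest point, and there the potential equals $\sum_{i\text{ not held}}(\lambda_i-\kappa)^2$.

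Features that become pending were not settled before, so settled features remain settled. Each jump increases $m$ or the sum of $(\lambda_i-\kappa)^2$ over learned and held features, and decreases neither. This bounds the number of jumps. ∎

### A.3 A linear equation for the generator

Along the random path, define $K\in\mathbb R^{d\times q}$ by

$$\dot K=\tau\Lambda Q+K\mathcal H-\omega KZ^\top K,\qquad K(0)=0 .$$

For $\tilde\tau\le\tau$ we have $\mathcal H\preceq-\tau\kappa I$. Put $\bar K=2\lambda_1/\kappa$, and take $\omega\bar K\le\tau\kappa/4$. Then $\|K\|\le\bar K$ at all times, and solutions in this ball contract at rate at least $\tau\kappa/2$.

Set $D=R-P^\top K$ and $\mathcal E=\omega ZK^\top$. Lemma A.1 gives

$$dD=D(\mathcal H-\omega Z^\top K)\,dt+dN_R-dN_P^\top K,\qquad dP=(\mathcal EP+\omega ZD^\top)\,dt+dN_P .\tag{5}$$

The first equation is uniformly stable. Integration by parts gives $\mathbb E|D(t)|=O(n^{-1/2})$ uniformly in $t$, and $|D|=O(\epsilon)$ on the event of Lemma A.1. Also $\|\mathcal E\|\le\omega\bar K$.

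By contraction, whenever the shifted path converges locally uniformly to an entire orbit of (2), $K$ converges to the unique solution in the ball along that orbit. This solution inherits any direct-sum structure of the orbit. At a rest point it is a constant $K^*$, and (3) gives

$$\mathcal E^*=\sum_{b\text{ held}}\nu_be_be_b^\top .\tag{6}$$

### A.4 Growth from noise

Fix $0<s_-<s_+$ and $\delta>0$. Write $t_\pm=\lfloor s_\pm L\rfloor$ and $\Delta s=s_+-s_-$. The path *$\rho$-dwells* at a rest point $M^*$ if $|M-M^*|+|K-K^*|\le\rho$ on $[t_-,t_+]$.

**Lemma A.5.** *Each of the following events satisfies $\lim_{\rho\to0}\limsup_{n\to\infty}\mathbb P=0$.*

*(a) The path $\rho$-dwells at an unsorted rest point, and $\Delta s>1/\alpha_*$.*

*(b) The path $\rho$-dwells at a rest point with $m$ learned features and exactly $h\ge1$ held features of rate at least $\nu_k$, and*
$$\sigma_{m+h}(P(t_+))<n^{(\nu_k\Delta s-1-\delta)/2}.$$

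*(c) Here $\Lambda=\lambda I$ and $\delta<\alpha\Delta s$. The path $\rho$-dwells at a rest point with $m<d$ learned features and none held. Moreover $|R|\le n^{-\delta}$ on $[t_-,t_+]$ and $\sigma_{m+1}(P(t_-))\le n^{(\delta-1)/2}$. With $h=\min(q,d-m)$,*
$$\sigma_{m+h}(F(t_+))<n^{(\alpha\Delta s-1-\delta)/2}.$$

*Proof.* Suppose not. By compactness, along a subsequence there are $\rho_n\to0$, a fixed rest point $M^*$, and histories up to $t_-$ with $|D(t_-)|=O(n^{-1/2})$, given which the event has probability bounded below. Condition on these histories, shift $t_-$ to $0$, put $T=t_+-t_-$, and work on the event.

In each case we construct matrices $X_t$, with at least as many rows as columns, such that

$$X_{t+1}=A_tX_t+n^{-1/2}\xi_t .\tag{7}$$

They will have the following properties.

- $A_t\to A$ uniformly in $t$, where $A$ is diagonal with entries at least $e^\gamma>1$.
- $X_0$ is deterministic up to $o(n^{-1/2})$.
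- The $\xi_t$ are dominated by variables with bounded means.
- Up to $o(1)$ in probability, $\sum_tA^{-t-1}\xi_t$ equals a variable whose limit law is a nondegenerate Gaussian.

Write $X_T=A_{T-1}\cdots A_0\hat X$. Then $\sqrt n\hat X$ is a deterministic matrix plus this asymptotically Gaussian term plus $o(1)$. The function $\sigma_{\min}$ is 1-Lipschitz, and (F2) is uniform in the shift. Hence $\sigma_{\min}(\sqrt n\hat X)$ is bounded below in probability, and

$$\sigma_{\min}(X_T)\ge n^{-1/2}e^{(\gamma-o(1))T}.\tag{8}$$

*(a)* Let $x$ be the vector of coordinates $Q_{iw}$ with $i$ pending and $\lambda_i>\kappa_w$, and let $y$ denote the other coordinates. Since $\nu_1<\alpha_*$, (F1) gives a locally invariant $C^1$ graph $x=\psi(y)$. Put $X=x-\psi(y)$.

By invariance and the mean value theorem, the time-one map multiplies $X$ by a matrix that tends to the linearized one as $M\to M^*$. Lemma A.1 then gives (7) with $\gamma=\alpha_*$. At $M^*$, the increment of $Q_{iw}$ contains the term $\frac\tau n\sqrt{\eta_T}\,(e_i^\top U^\top a)\,z_w$. These terms are uncorrelated with the other terms of these increments, and their covariance is nondegenerate. So (8) applies and gives $|X_T|\to\infty$, a contradiction.

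*(b)* Let $P_+$ consist of the $h$ rows in question, and $P_-$ of the other $d-h$ rows. Let $\nu'<\nu_k$ be the largest rate held among the latter, or $0$ if there is none. By (6), the unit-time propagators $\Phi$ of $\mathcal E$ converge uniformly to $e^{\mathcal E^*}$. Define $G_t$ backward from $G_T=0$, and $G_t'$ forward from $G_0'=0$, by

$$G_t=(\Phi_{++}+G_{t+1}\Phi_{-+})^{-1}(\Phi_{+-}+G_{t+1}\Phi_{--}),\qquad G'_{t+1}=(\Phi_{--}G'_t-\Phi_{-+})(\Phi_{++}-\Phi_{+-}G'_t)^{-1}.$$

The gap $\nu_k>\nu'$ makes both recursions contractive, so $G_t,G_t'=o(1)$ uniformly.

Since $p\ge d$, there is an $h$-dimensional subspace $\mathcal S\subset\ker P_-(0)$. Restrict to $\mathcal S$, and set

$$X=P_++GP_-,\qquad Y=P_-+G'P_+ .$$

Then $X$ satisfies (7) with $\gamma=\nu_k$, and $X_0=P_+(0)|_{\mathcal S}$ is deterministic. The matrix $Y$ satisfies a recursion of the same form, with $Y_0=0$ and multipliers of norm at most $e^{\nu'+o(1)}$.

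We check nondegeneracy. Let $N^\infty$ be the limiting Brownian motion. By (5), before restriction to $\mathcal S$, row $b$ of the discounted sum converges to a constant plus

$$\int_0^\infty e^{-\nu_bt}\Big[e_b^\top dN_P^\infty+\frac{\omega\chi_b}{\nu_b+g_b}\,w_b^\top\big(dN_R^\infty-(dN_P^{\infty})^\top K^*\big)^\top\Big].$$

Here $g_b>0$ is the decay rate of column $w_b$ of $D$. Since $R=0$ at $M^*$, the vector $V^\top\tilde a$ is independent of $y,\tilde c,\tilde z$. Hence the term $-\frac\tau n\sqrt{\eta_G}\,V^\top\tilde a\,\tilde z^\top$ in the increment of $R$ is uncorrelated with all other terms in the increments of $P$ and $R$. Its covariance is a positive multiple of the identity, so the limit is nondegenerate.

By (8) and the bound on $Y$, for $v\in\mathcal S$,

$$|P_+(T)v|\ge n^{-1/2}e^{(\nu_k-o(1))T}|v|,\qquad|P_-(T)v|=o(|P_+(T)v|).$$

On $\mathrm{span}(f_1,\dots,f_m)$, the map $P(T)$ converges to an injection into the learned features. The two images are asymptotically orthogonal. The min–max principle now gives $\sigma_{m+h}(P(T))\ge n^{-1/2}e^{(\nu_k-o(1))T}$, a contradiction.

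*(c)* By (4), $dF=F\mathcal B\,dt+dN$ with $\mathcal B=\mathcal C+\tau\lambda E^\top E$. Here $\mathcal B\to\mathrm{diag}(0,\alpha I)$, and its off-diagonal blocks are $O(n^{-\delta})$. Repeat (b) for $F^\top$, with $Q^\top,P^\top$ in place of $P_+,P_-$. Take $\mathcal S$ inside the span of the last $d-m$ left singular vectors of $P(0)$.

Now $G_0=O(n^{-\delta})$, so $X_0=Q(0)^\top|_{\mathcal S}+o(n^{-1/2})$. Also $|Y_0|\le n^{(\delta-1)/2}$, which is negligible against (8) with $\gamma=\alpha$. The space $\mathcal S$ is asymptotically pending, so the noise is nondegenerate as in (a). The last paragraph of (b) completes the proof. ∎

**Reduction to deterministic sequences.** Enumerate the events of Lemma A.5 with rational parameters. Choose a radius $\rho>0$ for each, so that their limiting probabilities have an arbitrarily small sum. Discard the first $J_n$ of them, where $J_n\to\infty$ slowly, and discard the exceptional event of Lemma A.1.

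It suffices to show that every sequence of remaining outcomes has a subsequence along which the theorem's conclusions hold. Fix such a sequence and a large horizon $S$. We pass to subsequences freely.

### A.5 The limiting chain

**Lemma A.6.** *For a rest point $M^*$ there are $\rho_0,c,C>0$ such that, if the path stays within $\rho_0$ of $M^*$ on $[t',t'']$, then on this interval*

$$\mathrm{dist}(M(t),\mathcal M)\le C\big(e^{-c(t-t')}|M(t')-M^*|+e^{-c(t''-t)}+\epsilon\big),$$

$$|M(t)-M^*|\le C\big(|M(t')-M^*|+e^{-c(t''-t)}+\epsilon(1+t''-t')\big).$$

*Proof.* Choose coordinates in which $\mathcal M=\{x=0\}$. The time-one map multiplies $x$ by a matrix close to a hyperbolic one, and the noise adds $O(\epsilon)$. Take the maximum of adapted norms on the stable and unstable parts. Then, for some $\vartheta<1$,

$$|x_t|\le\vartheta\max(|x_{t-1}|,|x_{t+1}|)+C\epsilon .$$

The maximum principle gives the first bound. The second follows by integration, since $|\phi|\le C\,\mathrm{dist}(\cdot,\mathcal M)$. ∎

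Start from $M^0=0$ and $t_n^0=0$. Suppose that $M(t_n^i+B_n)\to M^i$, a rest point, where $B_n\to\infty$ as slowly as we wish ($B_n=0$ for $i=0$). Let $t_n^{i+1}$ be the next exit from the $\rho_0$-ball about $M^i$, or the horizon if there is no exit.

If there is an exit, Lemma A.6 shows that $M(t_n^{i+1}+\cdot)$ converges locally uniformly to a nonconstant orbit that tends exponentially to $M^i$ in backward time. If this orbit is a good jump, it ends at a rest point $M^{i+1}$ and the construction continues. We prove in Section A.7 that every jump is good. Until then, all statements concern the chain up to the first jump not yet known to be good.

For each $\rho>0$ there is $B$ such that, for large $n$,

$$|M-M^i|+|K-K^*|+\|\mathcal E-\mathcal E^*\|\le\rho\quad\text{on }[t_n^i+B_n,\ t_n^{i+1}-B].\tag{9}$$

The scaled limit of this interval is the $i$th *plateau*. It may have length zero. By Lemma A.5(a), unsorted plateaus have length at most $1/\alpha_*$.

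From now on replace $P$ by $P-N_P$. This changes it by at most $\epsilon$, and by (5),

$$\dot P=\mathcal EP+O(\epsilon).$$

Define the *levels*

$$\ell_k(s)=\lim_nL^{-1}\log\big(1+\sigma_k(P(sL))/\epsilon'\big)\in[0,1].$$

For almost every $t$ with $\sigma_k>0$, we have $\dot\sigma_k=\sigma_k\,u_k^\top\mathcal Eu_k+O(\epsilon)$, where $u_k$ is a corresponding left singular vector. Hence the limits exist uniformly along a subsequence, vanish at $s=0$, and are $\omega\bar K$-Lipschitz. A positive level means $\sigma_k=n^{(\ell_k-1)/2+o(1)}$.

### A.6 Confinement of the generator

Fix $k\le d_*$, and consider the plateaus with $m<k$. Let $\mathcal X_k$ be the span of the settled features with eigenvalue at least $\lambda_k$. It contains the learned features and grows along the chain. Held features inside $\mathcal X_k$ are strictly stronger than held features outside it.

Let $\gamma_k$ be the continuous function with $\gamma_k(0)=0$ whose slope on each plateau is the largest rate $\nu'$ held outside $\mathcal X_k$. The slope is $0$ if there is no such feature.

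**Lemma A.7.** *On each such plateau, for every $\delta>0$ there is $B$ such that, for large $n$, all $t\in[t_n^i+B_n,t_n^{i+1}-B]$ and all $v$,*

$$|\mathrm{proj}_{\mathcal X_k^\perp}Pv|\le\delta\,|\mathrm{proj}_{\mathcal X_k}Pv|+n^{(\gamma_k(t/L)+\delta-1)/2}|v| .\tag{10}$$

*Proof.* We show by induction that (10) holds, for every $\delta$, at the start of each plateau. This is clear at time zero.

Split the rows of $P$ into $P_0$ (learned), $P_1$ (held in $\mathcal X_k$) and $P_2$ (the rest), and split $\mathcal E$ accordingly. Put

$$\Gamma(t)=\max_{|v|\le1}\big(|P_2v|-\delta|P_1v|-\delta|P_0v|\big).$$

Work on an interval (9), and let $\zeta$ bound $\|\mathcal E_{21}\|+\|P_2P_0^\top\|$ there. Suppose that $\rho$ and $\zeta/\delta$ are small.

Every maximizer has $P_0v=0$. Indeed, removing the component $v''$ of $v$ in the row space of $P_0$ raises the objective by at least $(c\delta-C\zeta-\delta\rho)|v''|$.

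Let $\nu''>\nu'$ be the least rate among the rows of $P_1$. Evaluating the objective at a maximizer at time $t$ and at slightly earlier times gives, almost everywhere,

$$\dot\Gamma\le(\nu'+3\rho)|P_2v|-\delta(\nu''-2\rho-\zeta/\delta)|P_1v|+C\epsilon\le(\nu'+3\rho)\Gamma+C\epsilon .\tag{11}$$

We always have $\zeta=O(\rho)$. Taking $\rho$ small compared with $\delta$ proves (10) on the plateau.

Now suppose the next jump is good. By Lemma A.4 and Section A.3, the blocks $\mathcal E_{21}$ and $P_2P_0^\top$ vanish at the rest point and along the whole limiting jump. Hence $\zeta=o(1)$ on (9) for every fixed $B$. So we may first fix $\rho$ and $B$, and then use (11) with $\delta$ arbitrarily small.

Over $[t_n^{i+1}-B,\,t_n^{i+1}+B']$, with $B'$ fixed, the propagator of $\mathcal E$ converges to an invertible matrix that preserves $\mathcal X_k$ and $\mathcal X_k^\perp$. This multiplies $\delta$ and $\Gamma$ by constants only, up to errors $o(1)$ and $O(\epsilon)$. The loss in the exponent is $O(\rho S)$, and $\rho$ is arbitrary.

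Thus (10) holds at $t_n^{i+1}+B'$ for all $B'$ and $\delta$. It therefore holds at $t_n^{i+1}+B_n$ if $B_n$ grows slowly enough. Enlarging $\mathcal X_k$ preserves (10), which completes the induction. ∎

Lemma A.7 has two consequences.

- If $\dim\mathcal X_k<k$, then $\ell_k\le\gamma_k$. To see this, apply (10) on the kernel of $\mathrm{proj}_{\mathcal X_k}P$.
- If $\ell_k(s)>\gamma_k(s)$, we say that $k$ is *locked* at $s$. At such a time inside a plateau, $u_1,\dots,u_k$ lie within $o(1)$ of $\mathcal X_k$.

### A.7 Timing

In this section constants are independent of $\omega,p,q$ and $S$. Let $s_k$ be the scaled time of the first rest point with $r\ge k$. Let $\hat s_k$ be that of the first rest point with $m\ge k$, and put $\hat s_k=0$ for $k\le0$. Recall that the number of plateaus is bounded.

**Step 1: settling.** The unsorted plateaus have total length at most $C$. We always have $r\le m+q$, and $r=\min(m+q,d_*)$ on sorted plateaus. Hence

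$$\hat s_{k-q}\le s_k\le\hat s_{k-q}+C .\tag{12}$$

Before $s_k$, the space $\mathcal X_k$ contains every settled feature and has dimension less than $k$. So $\gamma_k$ grows only on unsorted plateaus, and

$$\ell_k\le\gamma_k\le C\omega\quad\text{up to time }s_k .\tag{13}$$

**Step 2: locking.** After $s_k$, the space $\mathcal X_k$ contains every held feature of rate at least $\nu_k$, and has dimension at least $k$. Hence $\gamma_k'\le(1-c_0)\nu_k$. On a plateau that starts at $s'\ge s_k$, Lemma A.5(b) gives $\ell_k(s)\ge\nu_k(s-s')$. Therefore $k$ is locked on this plateau once

$$s-s'>C(1+s'-s_k).$$

If successive plateaus are all too short for this, their total length is bounded, because their number is. So $k$ becomes locked by time $s_k+C_1$, for a constant $C_1$. It is not learned before this, since (13) and the Lipschitz bound give $\ell_k(s_k+C_1)\le C\omega<1$.

While $k$ is locked and not yet learned, $u_k$ lies asymptotically in $\mathcal X_k$ and is asymptotically orthogonal to the learned features. By (6), $\ell_k'\ge\nu_k>\gamma_k'$. So $k$ stays locked until it is learned.

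**Step 3: the growth rate.** Let $s_k+C_1<s<\hat s_k$, and let $j$ be the number of eigenvalues larger than $\lambda_k$. If $m\ge j$, no held rate exceeds $\nu_k$.

If $m<j$, then $j$ is locked, because $s_j\le s_k$, and $\dim\mathcal X_j=j$. So $u_1,\dots,u_j$ asymptotically span $\mathcal X_j$, and $u_k$ is asymptotically orthogonal to it.

In both cases (6) gives $\ell_k'\le\nu_k$. Together with Step 2,

$$\ell_k'=\nu_k\quad\text{almost everywhere on }(s_k+C_1,\hat s_k).\tag{14}$$

**Step 4: every jump is good.** Suppose the earlier jumps are good, and consider an exit from a plateau with $m$ learned features. Then $m<d_*$, since otherwise there are no unstable directions. Take $k=m+1$. At the end of the plateau, either $\gamma_k\le C\omega$, or $k$ is locked and $\gamma_k<\ell_k\le1$. In both cases $\gamma_k<1$.

Letting $n\to\infty$ in (10), the limiting orbit satisfies, for every $\delta>0$ and all sufficiently negative $t$,

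$$|\mathrm{proj}_{\mathcal X_k^\perp}P(t)v|\le\delta\,|\mathrm{proj}_{\mathcal X_k}P(t)v|\quad\text{for all }v.\tag{15}$$

Suppose the orbit is not a good jump. By (F1) and Lemma A.3, its backward direction of approach accumulates on a combination of the unstable modes $(P_{bl},R_{lw_b})$ with $\lambda_b<\lambda_{m+1}$. The $P$-part of this combination is nonzero, has range in $\mathcal X_k^\perp$, and acts on fresh directions.

Choose a fresh $v$ that it does not annihilate. The matrix $P$ of the rest point annihilates $v$. So the direction of $P(t)v$ accumulates in $\mathcal X_k^\perp$, contradicting (15). Hence the jump is good, and the chain continues to the horizon.

**Step 5: conclusion.** We have $\ell_k\le1$, with equality at $\hat s_k$. By (13) and (14), $\hat s_k$ is finite and

$$|\hat s_k-s_k-1/\nu_k|\le C .$$

With (12), induction on $k$ gives $|\hat s_k-T_k|\le C$.

The path is uniformly close to the chain of rest points and good jumps. Along this chain, $\sigma_k(P)$ is zero before the jump that learns feature $k$, and equals $\pi_k$ after it. Features with $k>d_*$ are never learned. After the last jump the state is a rest point with $m=d_*$, so $Q=R=0$ and $PP^\top$ is as claimed. Lemma A.2 gives the stated properties of $\pi_k$. This proves Theorem 4.2. ∎

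## Appendix B. Proofs for the flat spectrum

### B.1 Proof of Theorem 4.3

When $\Lambda=\lambda I$, every held feature is settled and every jump is good. The only smallness conditions on $\omega$ are $\nu<\alpha$ and those of Lemmas A.2 and A.3 and Section A.3. They do not involve $d,p,q$.

Now $\gamma_k\equiv0$, so $\ell_k=0$ up to $s_k$. By Lemma A.5(b), $k$ is locked immediately afterward. Thus

$$\ell_k(s)=\nu(s-s_k)^+\ \text{ up to }\hat s_k,\qquad\hat s_k=s_k+1/\nu .\tag{16}$$

Define levels $\ell_k^F$ for $F=[P,Q]$ in the same way as for $P$. We have $dF=F\mathcal B\,dt+dN$. At a rest point, $\mathcal B$ is $\alpha$ times the projection onto the idle columns, and $F$ has rank $r$. Hence

$$0\le(\ell_k^F)'\le\alpha,\qquad\sum_k(\ell_k^F)'\le\alpha\cdot\#\{\text{idle columns}\},\qquad\ell_k^F(s_k)=1 .\tag{17}$$

We argue by rounds. Let $m<d$ be a multiple of $q$, and put $s'=(m/q)(1/\alpha+1/\nu)$. Suppose that $\hat s_m=s'$ and $\ell^F_{m+1}(s')=0$. This holds for $m=0$. Let $h=\min(q,d-m)$ and $s''=s'+1/\alpha$.

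By (17), $s_{m+1}\ge s''$. So $(s',s'')$ lies in a single plateau, with $m$ features learned and none held. Inside this plateau $R$ is polynomially small by Lemma A.6, and $\ell_{m+1}=0$ by (16). Lemma A.5(c) therefore gives $\ell^F_{m+h}(s'')=1$. If $m+q<d$, the sum bound in (17) then forces $\ell^F_{m+q+1}(s'')=0$.

We claim that $s_{m+h}=s''$. Otherwise, just after $s''$, the path is on a plateau with $r<m+h$, while $\ell^F_{m+h}$ is close to $1$ and $\ell_{m+1}$ is close to $0$. Consider a right singular vector of $F$ for $\sigma_{m+h}$.

- It is asymptotically orthogonal to the row space of the limiting $F$, which is spanned by the learned directions $f_j$ and the columns $w_b$.
- Its $\mathbb R^p$-component is $P^\top u/\sigma_{m+h}(F)$ for a unit vector $u$. This lies within $o(1)$ of the span of the learned $f_j$, because $\sigma_{m+1}(P)=o(\sigma_{m+h}(F))$.

The vector therefore lies asymptotically in the span of the idle columns. So $(\ell^F_{m+h})'=\alpha$ just after $s''$, contradicting $\ell^F_{m+h}\le1$. This proves the claim.

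By (16), features $m+1,\dots,m+h$ are all learned at time $s''+1/\nu$. If $m+q<d$, no column is idle between $s''$ and that time. By (17), $\ell^F_{m+q+1}$ remains zero, so the hypothesis holds for the next round. Hence $\hat s_k=T_k^*$ for every $k$. ∎

### B.2 Proof of Theorem 4.4

Lemma A.1's decomposition and its bound on $N$ remain valid when the rates depend on the past, with $\phi$ evaluated at the current rates. Replace $M$ by $M-N$. The new path is within $\epsilon$ of the old one and solves (2) up to an error $O(\epsilon)$.

First, $\mathcal G$ stays uniformly positive definite. Let $\sigma=\sigma_1(R)$, with unit singular vectors $x$ and $y$. Then $|Px-Qy|^2\le2(1-\sigma)+O(\epsilon)$. Using $\beta\ge1\ge\tilde\beta$,

$$\dot\sigma=\tau\lambda\,(Px)^\top Qy+\sigma\,y^\top\mathcal Hy+O(\epsilon)\le-\tau\kappa+O\big(\sqrt{|1-\sigma|+\epsilon}\big).$$

So $\sigma\le1-c$ throughout, for a constant $c>0$.

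Define

$$\mathcal T=\mathcal G+F^\top F/\epsilon'^2,\qquad\Psi=\log\det\mathcal T-\log\det\mathcal G=\log\det\big(I+F\mathcal G^{-1}F^\top/\epsilon'^2\big).$$

As a function of $M$, the potential $\Psi$ is $O(1/\epsilon')$-Lipschitz. The error $O(\epsilon)$ therefore contributes $o(1)$ to $\dot\Psi$.

Along (2) we have $\dot F=F\mathcal B$. By (4), both $\mathcal G$ and $\mathcal T$ solve

$$\dot X=\mathcal B^\top X+X\mathcal B+\Xi,\qquad\Xi=E^\top\Sigma E-\tau\lambda\,(E^\top E\,\mathcal G_\perp+\mathcal G_\perp E^\top E).$$

The terms involving $\mathcal B$ cancel in $\dot\Psi$. Put $\mathcal D=\mathcal G^{-1}-\mathcal T^{-1}$, so that $0\preceq\mathcal D\preceq\mathcal G^{-1}$. Since $\Sigma\succeq\tau^2(\eta_T^2+\eta_G^2)I$,

$$\begin{aligned}\dot\Psi&=-\mathrm{tr}(\mathcal D\,\Xi)+o(1)\\&\le2\tau\lambda\,\|\mathcal D^{1/2}E^\top\|_F\,\|\mathcal D^{1/2}\mathcal G_\perp E^\top\|_F-\tau^2(\eta_T^2+\eta_G^2)\,\|\mathcal D^{1/2}E^\top\|_F^2+o(1)\\&\le\frac{\lambda^2}{\eta_T^2+\eta_G^2}\,\mathrm{tr}\big(E\,\mathcal G_\perp\mathcal D\,\mathcal G_\perp E^\top\big)+o(1).\end{aligned}$$

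The last step completes the square, and it eliminates the learning rate. Since $-\mathcal G\preceq\mathcal G_\perp\preceq\mathcal G$, we have $\mathcal G_\perp\mathcal D\,\mathcal G_\perp\preceq\mathcal G$. The trace is thus at most $\mathrm{tr}(E\mathcal GE^\top)=q$, and

$$\dot\Psi\le\frac{q\lambda^2}{\eta_T^2+\eta_G^2}+o(1).$$

Initially $\Psi=o(1)$. If $\sigma_k(P)\ge\delta$, then $\Psi\ge(k-o(1))\log n$. This requires

$$t\ge(1-o(1))\,\frac kq\,\frac{\eta_T^2+\eta_G^2}{\lambda^2}\,\log n ,$$

which proves the theorem. ∎
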